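\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\HS}{\mathbb{H}^1(\mathbb{S}^2)}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Small ball probabilities for stochastic LLGEs]{Stochastic Landau-Lifshitz-Gilbert equations in one dimension: a sharp upper bound for small ball probabilities under low modes forcing}
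\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Landau-Lifshitz-Gilbert equations (LLGEs) with exchange energy on an interval, with Neumann boundary conditions and with noise in finitely many Fourier modes. Support theorems assert that the solution lies in a given $L^2$-ball of radius $\eps$ with positive probability. We determine how large this probability can be. Suppose that two of the forced modes point along different axes and are not both constant in space. Then, for every positive time and every initial state of finite energy, all balls of small radius $\eps$ have probability at most
\[
\exp\big(-c\log^2(1/\eps)/\log\log(1/\eps)\big),
\]
where $c>0$ is an absolute constant. The same bound holds for every invariant measure. Only the constant can be improved: for the three modes of Biswas, Hausenblas and Mukherjee, we prove a lower bound of the same form for the probability of returning to the uniform state $e_1$.
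\end{abstract}

\maketitle

\section{Introduction}

In the model of Landau and Lifshitz \cite{LL} and Gilbert \cite{Gi}, the state of a ferromagnet below the Curie temperature is a field $\M$ of unit vectors in $\mathbb R^3$, and thermal fluctuations enter as a random magnetic field. We consider a wire $(0,\pi)$, keep only the exchange energy, and let the random field act through a finite set of modes $\cK\subset\mathbb N_0\times\{1,2,3\}$. This gives the stochastic LLGEs
\begin{equation}\label{LLG}
\left\{\begin{aligned}
d\M&=\big(\mu_1\M\times\M_{xx}-\mu_2\M\times(\M\times\M_{xx})\big)dt+\sum_{(k,i)\in\cK}\cos(kx)\,\M\times e_i\circ d\beta_k^i,\\
\M_x(t,0)&=\M_x(t,\pi)=0,\qquad \M(0)=\M_0\in\HS.
\end{aligned}\right.
\end{equation}
Here $\mu_1\neq0$, $\mu_2>0$, the $\beta_k^i$ are independent Brownian motions, and $\HS$ is the set of $H^1$ maps from $(0,\pi)$ to the unit sphere. We write $\|\cdot\|$ for the norm of $\mathbb L^2=L^2((0,\pi),dx/\pi;\mathbb R^3)$, and $\BB(f,\eps)$ for the closed ball in $\mathbb L^2$ with centre $f$ and radius $\eps$.

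Biswas, Hausenblas and Mukherjee \cite{BHM} observed that the three modes
\[
\cK_\kappa=\{(0,1),(0,2),(\kappa,1)\}
\]
generate arbitrarily high frequencies through Lie brackets; see also Mukherjee, Fahim and Hausenblas \cite{MFH}. The interval in \cite{BHM} is $(0,2\pi)$. After rescaling, its first non-constant Neumann eigenfunction corresponds to $\kappa=1$, and the function $\cos x$ used in the computations of \cite{BHM} corresponds to $\kappa=2$. We allow any integer $\kappa\ge1$.

The support theorem stated in \cite[Theorem 1.6]{BHM} has the form
\begin{equation}\label{supp}
\PP\big(\|\M(T)-\M_1\|<\eps\big)>\delta(\M_0,\M_1,\eps,T)>0,
\end{equation}
with no rate for $\delta$ as $\eps\to0$. (For $\kappa\ge2$ some pairs $\M_0,\M_1$ must be excluded, because \eqref{LLG} preserves $2\pi/\kappa$-periodicity of the even extension. We do not use \eqref{supp}.) In this article we find the largest order that $\delta$ can have. It is expressed by the function
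\[
\cL(\eps):=\frac{\log^2(1/\eps)}{\log\log(1/\eps)}.
\]

\subsection{Upper bound for small ball probabilities}

\begin{defi}
A finite set $\cK$ is \emph{admissible} if it contains modes $(k,i)$ and $(l,i')$ with $k\ge1$ and $i\ne i'$.
\end{defi}

\begin{thm}\label{upper}
Let $\cK$ be admissible. Let $\nu$ be either the law of $\M(T)$, for some $T>0$ and $\M_0\in\HS$, or an invariant probability measure of \eqref{LLG} on $\HS$. Then there is $\eps_0>0$ such that
\[
\sup_{\M_1\in\mathbb L^2}\nu\big(\BB(\M_1,\eps)\big)\le\exp\big(-\cL(\eps)/4000\big),\qquad 0<\eps<\eps_0 .
\]
\end{thm}

Admissibility cannot be dropped. If it fails, then either all modes are constant in space or all point along one axis. In both cases the solution starting from a suitable $e_i$ stays constant in space, so some ball of radius $\eps$ has probability at least $c\eps^2$.

The theorem also limits the accuracy of any approximation with values in the Galerkin space $S_K=\operatorname{span}\{\cos(kx)e_i:k\le K,\ i=1,2,3\}$.

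\begin{cor}\label{cor}
Let $\cK$ and $\nu$ be as in Theorem \ref{upper}.
\begin{enumerate}[(i)]
\item For $\nu$-a.e.\ $\M_1$ there is $C(\M_1)$ such that $\nu(\BB(\M_1,\eps))\ge\exp(-C(\M_1)\log^2(1/\eps))$ for small $\eps$. Hence
\[
\lim_{\eps\to0}\frac{\log\big|\log\nu(\BB(\M_1,\eps))\big|}{\log\log(1/\eps)}=2\qquad\text{for $\nu$-a.e.\ }\M_1 .
\]
\item There is an absolute constant $C_*$ such that $\nu$-a.e.\ $f$ satisfies $\operatorname{dist}_{\mathbb L^2}(f,S_K)\ge K^{-C_*K}$ for all large $K$.
\item Every subset of $\mathbb L^2$ of finite Hausdorff dimension is $\nu$-null.
\end{enumerate}
\end{cor}

We prove these results in Section \ref{sec.upper}. The idea is as follows. Over a time step that is polynomially small in $n$, we approximate $n$ linear functionals of the solution by polynomials in the noise. The drift is far larger than the high order Lie brackets of the forcing, so it cannot be treated as a perturbation. However, one coefficient of the Jacobian of these polynomials does not involve the drift. This is enough to show that, with probability $1/2$, the step spreads the solution over a distance $n^{-Cn}$ in $n$ directions. We then make $n^3$ such attempts just before time $T$.

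\subsection{A support theorem with the optimal rate}

\begin{thm}\label{lower}
Let $\cK=\cK_\kappa$ with $\kappa\ge1$, let $T>0$, and let $\M_0=e_1$. Then there is $\eps_0>0$ such that
\[
\exp\big(-200\,\cL(\eps)\big)\le\PP\big(\|\M(T)-e_1\|\le\eps\big)\le\exp\big(-\cL(\eps)/4000\big),\qquad0<\eps<\eps_0 .
\]
\end{thm}

Thus the function $\cL$ in Theorem \ref{upper} is optimal, including its iterated logarithm. We have not optimized the numerical constants. The matching lower bound is proved only for $\M_0=\M_1=e_1$. For typical targets, Corollary \ref{cor}(i) leaves a factor $\log\log(1/\eps)$ in the exponent undecided.

The proof is in Section \ref{sec.lower}. We reverse the sign of the increments of $\beta_0^2$ at up to $2n$ times, which preserves the law of the noise. When $\beta^1_\kappa$ is small and the noise is otherwise typical, the Borsuk--Ulam theorem gives a choice of times that cancels the first $n$ Fourier modes transverse to $e_1$, and the remaining modes have size $n^{-cn}$.

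\subsection{Novelty and earlier work}
Gussetti and Hocquet \cite{GH} proved a support theorem of Stroock--Varadhan type for the one-dimensional LLGEs, which carries no rate. For an isotropic trace class noise, Gussetti and Sy \cite{GS} showed that invariant measures give mass $O(\eps)$ to certain $\eps$-small neighbourhoods of the constants, and have dimension at least two. Their estimates are uniform in an inviscid limit, which we do not consider.

For semilinear equations with finitely many Brownian motions, H\"ormander-type theorems give smooth densities of finite-dimensional projections \cite{MP,BM,GeH}. Such results imply bounds $C_p\eps^p$ for every $p$, with unspecified $C_p$. Small ball estimates for paths driven by space-time white noise are proved in \cite{AJM}. We do not know an earlier two-sided estimate of matching order for the law at a fixed time of a nonlinear hypoelliptic SPDE in its full state space.

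Several of our tools are borrowed. The rotating frame is the Doss--Sussmann transformation used in \cite{BMM,GGL}, and the analyticity estimate follows the method of Foias and Temam \cite{FT}. That brackets of rotations generate polynomials in a parameter is the basis of ensemble control \cite{LK}. The Carbery--Wright inequality was applied to Malliavin determinants in \cite{NNP}. The parametrization of sign changes by a sphere comes from Pinkus' proof of the Hobby--Rice theorem \cite{Pi}. Our use of it is in the spirit of the waist inequalities for odd maps \cite{AK}.

\section{Wellposedness and analyticity of the LLGEs}

Unless stated otherwise, the positive constants $C,c$ depend only on $T,\mu_1,\mu_2$ and $\cK$.

\subsection{Function spaces and operators}
We identify functions on $(0,\pi)$ with even functions on $\mathbb R/2\pi\mathbb Z$ and write $f=\sum_k\hat f_ke^{\mathrm ikx}$. Put $J_ia=a\times e_i$. We number the noise operators $\cos(kx)J_i$, $(k,i)\in\cK$, as $A_1,\dots,A_m$, and the corresponding Brownian motions as $\beta_1,\dots,\beta_m$. Each $A_j$ is skew-symmetric. Since $|\M|=1$, the system \eqref{LLG} reads
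\begin{equation}\label{abs}
d\M=F(\M)dt+\sum_{j=1}^mA_j\M\circ d\beta_j,\qquad F(f):=\mu_2f_{xx}+\mu_1f\times f_{xx}+\mu_2(f_x\cdot f_x)f .
\end{equation}
For $\rho\ge0$ define
\[
|f|_\rho=\sum_ke^{\rho|k|}|\hat f_k|,\qquad \tn{f}_\rho=\sum_k(1+|k|)^2e^{\rho|k|}|\hat f_k|,\qquad X_\rho(f)^2=\sum_kk^2e^{2\rho|k|}|\hat f_k|^2 .
\]
For matrices, $|\cdot|$ is the operator norm. The norms $|\cdot|_\rho$ and $\tn\cdot_\rho$ are submultiplicative and invariant under transposition, and they equal $1$ on constant rotations. Let $\mathcal H_\rho$ be the Hilbert space of matrix functions with squared norm $\sum_ke^{4\rho|k|}|\hat f_k|_{\rm HS}^2$. For $\rho\ge1$, with absolute constants,
\begin{equation}\label{norms}
\tn f_\rho\le C\|f\|_{\mathcal H_\rho}\le C'|f|_{2\rho},\qquad\|fg\|_{\mathcal H_\rho}\le|f|_{2\rho}\|g\|_{\mathcal H_\rho}.
\end{equation}
Finally, for $\lambda\ge1$ let
\[
\cA_\lambda:=\{f\in\HS:\ |f|_{1/\lambda}\le\lambda\}.
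\]
This set is closed in $\mathbb L^2$ by Fatou's lemma.

\subsection{Wellposedness of the system \eqref{LLG}}
We use the following known result; see \cite{GH,Gu} and, for a single noise, \cite{BMM}. The normalization $\mu_1=\mu_2=1$ made in \cite{GH} plays no role in it.

\begin{thm}
For every $\M_0\in\HS$, the system \eqref{LLG} has a pathwise unique adapted solution with $|\M|=1$ and with paths in $C([0,T];H^1)\cap L^2(0,T;H^2)$ for all $T$. It is a measurable function of $\M_0$ and the noise, and it is a Markov process.
\end{thm}

\begin{lem}\label{energy}
If $\Lambda$ is large and $\|\partial_x\M_0\|\le\Lambda/2$, then $\PP(\sup_{t\le T}\|\M_x(t)\|\ge\Lambda)\le e^{-c\Lambda^2}$. Every invariant probability measure $\nu$ satisfies $\int e^{c\|f_x\|^2}\nu(df)\le C$.
\end{lem}

\begin{proof}
Let $E=\|\M_x\|^2$ and $A_j'=\partial_xA_j$. Since $A_j$ is skew-symmetric and commutes with $A_j'$, It\^o's formula gives (compare \cite[Lemma 3.2]{GS})
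\[
dE=\Big(-2\mu_2\|\M\times\M_{xx}\|^2+\sum_j\|A_j'\M\|^2\Big)dt+2\sum_j\langle\M_x,A_j'\M\rangle d\beta_j .
\]
For $E$ to reach $\Lambda^2$ before time $T$, the martingale part must reach $\Lambda^2/2$ while its quadratic variation is at most $C\Lambda^2$. The first claim follows from (B1) in Appendix \ref{appB}.

The function $|\M_x|$ vanishes at $0$ and $\pi$, and $\big|\partial_x|\M_x|\big|\le|\M\times\M_{xx}|$ because $\M_x\perp\M$. So $E\le\|\M\times\M_{xx}\|^2$ by Poincar\'e's inequality. For small $c$, the drift of $e^{cE}$ is therefore at most $C-e^{cE}$, whence $\EE e^{cE(t)}\le e^{-t}e^{cE(0)}+C$. By invariance, for all $r,t>0$,
\[
\int\min(e^{c\|f_x\|^2},r)\,\nu(df)\le\int\min(e^{-t}e^{c\|f_x\|^2}+C,r)\,\nu(df).
\]
Let $t\to\infty$ and then $r\to\infty$.
\end{proof}

\subsection{Estimates in a rotating frame}
The \emph{frame started at $t_0$} is the $SO(3)$-valued solution $R(t,x)$ of
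\[
dR=\sum_jA_jR\circ d\beta_j,\qquad R(t_0)=I .
\]
This is a linear equation with bounded coefficients in every $\mathcal H_\rho$. Put $\N=R^\top\M$ and $\Gamma=R^\top R_x$. The product rule gives $\N_t=R^\top F(R\N)$, that is,
\begin{equation}\label{gauge}
\begin{aligned}
\N_t&=\mu_2\N_{xx}+\mu_1\N\times\N_{xx}+G,\\
G&=(\mu_2+\mu_1\N\times)(2\Gamma\N_x+\Gamma_x\N+\Gamma^2\N)+\mu_2|\N_x+\Gamma\N|^2\N .
\end{aligned}
\end{equation}
In particular $\N\in L^2_tH^2_x$ and $\N_t\in L^2_tL^2_x$.

\begin{defi}
Let $\rho\ge0$ and $0<\delta\le1$. The frame is \emph{$(\rho,\delta)$-flat} on a time interval if, for each $t$ in that interval, there is a constant $O\in SO(3)$ with $\tn{R(t)-O}_\rho\le\delta$.
\end{defi}

A $(\rho,\delta)$-flat frame satisfies $|R|_\rho\le2$, $|R_x|_\rho\le\delta$ and $|\Gamma|_\rho+|\Gamma_x|_\rho\le5\delta$.

\begin{lem}\label{path}
There are $\lambda_0,\delta_0,C>0$ such that the following hold pathwise, with frames started at $t_0$.
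\begin{enumerate}[(a)]
\item Let $\lambda\ge\lambda_0$. If $R$ is $(1,1)$-flat on $[t_0,t_0+2/\lambda]$ and $\|\M_x(t_0)\|\le\lambda^{1/5}$, then $\M(t)\in\cA_\lambda$ for $t\in[t_0+1/\lambda,t_0+2/\lambda]$.
\item Let $\rho\ge0$ and $\delta\le\delta_0$. If $R$ is $(\rho,\delta)$-flat on $[t_0,t_1]$ and $X_\rho(\M(t_0))\le\delta$, then $X_\rho(\N)+X_\rho(\M)\le C\delta$ on $[t_0,t_1]$.
\item Let $\M,\tilde\M$ be solutions, possibly driven by different Brownian motions, whose frames $R,\tilde R$ are $(0,\delta_0)$-flat on $[t_0,t_1]\subset[0,T]$. If $\|\M_x(t_0)\|,\|\tilde\M_x(t_0)\|\le\delta_0$, then
\[
\|\M(t_1)-\tilde\M(t_1)\|\le C\|\M(t_0)-\tilde\M(t_0)\|+C\sup_{[t_0,t_1]}\tn{R-\tilde R}_0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $\rho=\rho(t)$ be affine and nondecreasing, and suppose that the frame is $(\rho(t),\delta)$-flat at time $t$. Fix $k_*\in\mathbb N$, and let $W$ be the bounded Fourier multiplier with symbol $w_k=\exp(\rho\min(|k|,k_*))$. All estimates below are uniform in $k_*$. Put
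\[
X=\|W\N_x\|,\qquad Y=\|W\N_{xx}\|\ge X,\qquad\vartheta=\sum_k(w_k-1)|\hat\N_k| .
\]
Since $w_k-1\le w_k\min(\rho|k|,1)$, the Cauchy--Schwarz inequality gives $\vartheta\le2\min(\rho,1)^{1/2}X$.

We have $w_k\le w_{k-l}w_l$ and $w_l\le w_{k-l}w_k$, so $|w_k-w_l|\le(w_{k-l}-1)w_l$. Young's convolution inequality yields
\begin{equation}\label{comm}
\|W(\N\times u)-\N\times Wu\|\le\vartheta\|Wu\|,
\end{equation}
and the same holds for the other pointwise products with $\N$.

Suppose that $\min(\rho,1)X^2\le\vartheta_0$, where $\vartheta_0$ is so small that $\vartheta\le1$ and $|\mu_1|\vartheta\le\mu_2/4$. Then multiplication by $\N$ at most doubles the norm $\|W\cdot\|$. Since $\sum_kw_k|k||\hat\N_k|\le C\sqrt{XY}$, it follows that
\[
\|WG\|\le C\big(X^{3/2}Y^{1/2}+\delta X+\delta\big).
\]
Pair \eqref{gauge} with $-W^2\N_{xx}$, and use \eqref{comm} together with $\langle\N\times W\N_{xx},W\N_{xx}\rangle=0$. This gives
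\[
\tfrac12(X^2)'\le\dot\rho XY-\tfrac34\mu_2Y^2+Y\|WG\| .
\]
By Young's inequality and $\delta^2X^2\le\delta^2+X^6$, we conclude that
\begin{equation}\label{gev}
(X^2)'\le-\mu_2X^2+C\big(\dot\rho^2X^2+X^6+\delta^2\big)\qquad\text{as long as }\min(\rho,1)X^2\le\vartheta_0 .
\end{equation}

(a) Take $\rho=t-t_0$ and $\Lambda=\lambda^{1/5}$. As long as $X\le2\Lambda$, we have $\rho X^2\le8\Lambda^{-3}\le\vartheta_0$, and $X^2$ increases by at most $C\Lambda^6/\lambda=C\Lambda$. So $X\le2\Lambda$ on the whole interval. Letting $k_*\to\infty$, we get $X_{1/\lambda}(\N)\le2\Lambda$ on its second half. There $|\M|_{1/\lambda}\le2|\N|_{1/\lambda}\le2(1+4\Lambda)\le\lambda$.

(b) Take $\rho$ constant. For small $\delta_0$, \eqref{gev} and a continuity argument give $X\le C\delta$. Let $k_*\to\infty$, and use $X_\rho(\M)\le2X_\rho(\N)+\delta(1+X_\rho(\N))$.

(c) Put $v=\N-\tilde\N$, $\gamma=\sup\tn{R-\tilde R}_0$ and $b=1+|\N_x|+|\tilde\N_x|$. By (b), $\|b\|\le C$. Pointwise we have $|G-\tilde G|\le C(b|v_x|+b^2|v|+b\gamma)$. Writing $\N\times\N_{xx}=(\N\times\N_x)_x$ and integrating by parts, we obtain
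\[
\tfrac12\tfrac d{dt}\|v\|^2+\mu_2\|v_x\|^2\le C\int\big(b|v||v_x|+b^2|v|^2+b\gamma|v|\big)dx\le\tfrac{\mu_2}2\|v_x\|^2+C\|v\|_\infty^2+C\gamma^2 .
\]
Since $\|v\|_\infty^2\le C\|v\|(\|v\|+\|v_x\|)$, Gronwall's inequality gives $\|v(t_1)\|\le C(\|v(t_0)\|+\gamma)$. The claim follows from $\M=R\N$.
\end{proof}

\begin{prop}\label{analytic}
If $\lambda$ is large and $\|\partial_x\M_0\|\le\lambda^{1/5}/2$, then
\[
\PP\big(\M(t)\in\cA_\lambda\text{ for all }t\in[T/2,T]\big)\ge1-\exp(-\lambda^{3/10}).
\]
\end{prop}

\begin{proof}
Start a frame at each $t_0\in\lambda^{-1}\mathbb N_0\cap[0,T]$. By \eqref{norms}, it is $(1,1)$-flat until $\|R-I\|_{\mathcal H_1}$ reaches a fixed small constant. Up to that moment, and within time $2/\lambda$, its drift and its quadratic variation are at most $C/\lambda$. By (B1), flatness on $[t_0,t_0+2/\lambda]$ fails with probability at most $3e^{-c\lambda}$. By Lemmas \ref{energy} and \ref{path}(a), the event in the statement therefore fails with probability at most $e^{-c\lambda^{2/5}}+C\lambda e^{-c\lambda}$.
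\end{proof}

\section{Upper bound for small ball probabilities}\label{sec.upper}

In this section $\cK$ is admissible. We number the modes so that
\[
A_1=\cos(kx)J_i,\qquad A_2=\cos(lx)J_{i'},\qquad k\ge1,\quad i\ne i' .
\]
Let $n$ be a large integer, and set
\[
\lambda=n^{10},\qquad q=20n,\qquad\eps_n=\lambda^{-19n}.
\]
For a solution starting from $f\in\cA_\lambda$, let $\zeta$ be its exit time from $\cA_\lambda$. Since $\cA_\lambda$ is closed, $\M(t)\in\cA_\lambda$ for all $t\le\zeta$. How large $n$ must be will never depend on $f$.

\subsection{Approximation by polynomials in the noise}
For a continuous polynomial $\Phi$ on a Sobolev space $H^s$, define
\[
L_j\Phi(f)=D\Phi(f)[A_jf]\quad(1\le j\le m),\qquad L_0\Phi(f)=D\Phi(f)[F(f)]+\frac12\sum_{j=1}^mL_j^2\Phi(f).
\]
These are continuous polynomials on $H^{s+2}$. Put $\beta_0(t)=t$. For a word $\alpha\in\{0,\dots,m\}^r$ of length $|\alpha|=r$, let $L_\alpha=L_{\alpha_1}\cdots L_{\alpha_r}$ and
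\[
I_\alpha(\tau)=\int_{0<t_1<\dots<t_r<\tau}d\beta_{\alpha_1}(t_1)\cdots d\beta_{\alpha_r}(t_r),
\]
where the integrals are taken in the It\^o sense.

\begin{lem}\label{taylor}
Let $\M(0)=f\in\cA_\lambda$, let $\tau\le\lambda^{-12}$, and let $\ell=\langle\cdot,\psi\rangle$ with $\|\psi\|=1$. There is a random variable $\eta$, determined by the noise on $[0,\tau]$, such that $\|\eta\|_{L^2(\Omega)}\le2\lambda^{1-q}$ and
\[
\ell(\M(\tau))=\sum_{|\alpha|<q}L_\alpha\ell(f)\,I_\alpha(\tau)+\eta\qquad\text{on }\{\zeta\ge\tau\}.
\]
\end{lem}

\begin{proof}
Up to time $\zeta$ the solution is bounded in every $H^s$, so \eqref{abs} holds in every $H^s$. It\^o's formula gives $d\Phi(\M)=\sum_{j=0}^mL_j\Phi(\M)d\beta_j$. Iterating $q$ times, we obtain the expansion, where $\eta$ is the sum over $|\alpha|=q$ of the iterated integrals of $L_\alpha\ell(\M(t_1\wedge\zeta))$. Each integration multiplies $\sup_{t\le\tau}\|\cdot\|_{L^2(\Omega)}$ by at most $\sqrt\tau\le\lambda^{-6}$. So it suffices to show that
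\begin{equation}\label{words}
\sum_{|\alpha|=q}\sup_{\cA_\lambda}|L_\alpha\ell|\le2\lambda^{5q+1}.
\end{equation}

Extend all polynomials to complex-valued functions. For $0\le r\le q$, put $\rho_r=r/(q\lambda)$ and
\[
\mathcal D_r=\{g\in C^\infty(\mathbb R/2\pi\mathbb Z;\mathbb C^3):\ |g|_{\rho_r}\le(2-r/q)\lambda\}.
\]
If $g\in\mathcal D_{r+1}$, then $|F(g)|_{\rho_r}\le Cq^2\lambda^5$ and $|A_jg|_{\rho_r}+|A_j^2g|_{\rho_r}\le C\lambda$. Moreover, $g+h\in\mathcal D_r$ for every smooth $h$ with $|h|_{\rho_r}\le\lambda/q$. Cauchy's estimates for the first two derivatives along complex lines give
\[
\sum_{j=0}^m\sup_{\mathcal D_{r+1}}|L_j\Phi|\le Cq^3\lambda^4\sup_{\mathcal D_r}|\Phi|\le\lambda^5\sup_{\mathcal D_r}|\Phi| .
\]
Since $\sup_{\mathcal D_0}|\ell|\le2\lambda$ and $\cA_\lambda\subset\mathcal D_q$, this proves \eqref{words}.
\end{proof}

\subsection{Lie brackets}
For $f\in\HS$, put $b_r=\big((-\operatorname{ad}A_1)^rA_2\big)f$, where $(\operatorname{ad}A_1)A=A_1A-AA_1$. We need a quantitative form of the independence of these brackets.

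\begin{lem}\label{bracket}
For every $f\in\HS$ there are a set $\cR$, consisting of either the even or the odd integers in $[0,2n)$, and unit vectors $\psi_r\in\mathbb L^2$, $r\in\cR$, such that
\[
\langle b_r,\psi_r\rangle\ge C^{-n},\qquad\langle b_{r'},\psi_r\rangle=0\quad(r'\in\cR,\ r'\ne r).
\]
\end{lem}

\begin{proof}
Let $i''$ be the third axis. Since $[J_i,J_{i'}]=\pm J_{i''}$ and $[J_i,J_{i''}]=\pm J_{i'}$, we have
\[
b_r=\pm\cos^r(kx)\cos(lx)J_{i'}f\quad(r\text{ even}),\qquad b_r=\pm\cos^r(kx)\cos(lx)J_{i''}f\quad(r\text{ odd}).
\]
Also $|J_{i'}f|^2+|J_{i''}f|^2\ge1$ pointwise. So for one parity, which defines $\cR$, we have $b_r=\pm\cos^r(kx)\,b$ with $|b|\le1$ and $\|b\|^2\ge1/4$. The set $\{|b|^2\ge1/8\}$ then has normalized measure at least $1/8$.

Let $Q$ be a polynomial of degree less than $2n$, and put $d=\|Q(\cos k\cdot)b\|$. By Chebyshev's inequality, $|Q(\cos kx)|^2\le128d^2$ on a set of normalized measure at least $1/16$. Since $\cos kx$ has the arcsine distribution, $|Q|^2\le128d^2$ on a subset of $[-1,1]$ of length at least $c$. By (A1) and (A2) in Appendix \ref{appA}, all coefficients of $Q$ are bounded by $C^nd$. Hence each $b_r$, $r\in\cR$, has distance at least $C^{-n}$ from the span of the others. Take for $\psi_r$ its normalized component orthogonal to that span.
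\end{proof}

\begin{prop}\label{step}
Let $\M(0)=f\in\cA_\lambda$. There are a time $\tau\in(0,\lambda^{-12}]$ and an event $\cG$, determined by the noise on $[0,\tau]$, such that $\PP(\cG)\ge1/2$ and
\[
\sup_{g\in\mathbb L^2}\PP\big(\cG,\ \zeta\ge\tau,\ \|\M(\tau)-g\|\le3\eps_n\big)\le\lambda^{-4n^2}.
\]
\end{prop}

\begin{proof}
Write $\tau=a^2$, where $a\in(0,\lambda^{-6}]$ will be chosen later, and write $\beta_j(\tau s)=aB_j(s)$ for $j\ge1$. Then $B$ is a standard Brownian motion on $[0,1]$. With $\ell_r=\langle\cdot,\psi_r\rangle$, the sum in Lemma \ref{taylor} becomes
\[
Z_r(B)=\sum_{|\alpha|<q}a^{|\alpha|+|\alpha|_0}L_\alpha\ell_r(f)\,I^B_\alpha(1),\qquad r\in\cR,
\]
where $|\alpha|_0$ is the number of zeros in $\alpha$.

Let $p_r$ be the orthonormal Legendre polynomial of degree $r$ on $[0,1]$, and put $\xi_r=\int_0^1p_r\,dB_2$ for $r\in\cR$. These are independent standard Gaussian variables. Each $Z_r$ is a Wiener polynomial of degree at most $q$. It is therefore a polynomial of degree at most $q$ in $\xi=(\xi_r)$, with random coefficients that are jointly independent of $\xi$. The Jacobian
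\[
\cJ_a(B)=\det\big(\partial Z_r/\partial\xi_{r'}\big)_{r,r'\in\cR}
\]
is a Wiener polynomial of degree at most $qn$.

\emph{Step 1: a coefficient that does not involve the drift.}
Shift $B$ by a smooth deterministic path $H$, so that each $dB_j$ becomes $dB_j+\dot H_jds$. Then $Z_r(B+H)$ is a sum of terms whose degree in $H$ is at most their degree in $a$. Equality holds exactly when $\alpha$ has no zeros and every $dB_j$ is replaced by $\dot H_jds$. For such words, $L_\alpha\ell_r(f)=\ell_r(A_{\alpha_{|\alpha|}}\cdots A_{\alpha_1}f)$. So the terms with equality add up to the Taylor polynomial of degree $q-1$ in $a$ of $\ell_r(y(1))$, where
\[
\dot y=a\sum_j\dot H_jA_jy,\qquad y(0)=f .
\]

Let $h$ be the path with $h_1(s)=s$ and all other components zero. The derivative $\partial/\partial\xi_{r'}$ is the derivative along the shift $\dot H_2=p_{r'}$. Hence $(\partial Z_r/\partial\xi_{r'})(B+\theta h)$ is a polynomial in $(a,\theta)$ whose monomials $a^{d_1}\theta^{d_2}$ satisfy $d_2\le d_1-1$. By Duhamel's formula, those with $d_2=d_1-1$ add up to $a$ times the Taylor polynomial of degree $q-2$ in $z=a\theta$ of
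\[
\ell_r\Big(e^{zA_1}\int_0^1e^{-szA_1}A_2e^{szA_1}f\,p_{r'}(s)\,ds\Big)=c_{r'}\langle b_{r'},\psi_r\rangle z^{r'}+O(z^{r'+1}).
\]
Here we used that $p_{r'}$ is orthogonal to polynomials of lower degree, and
\[
c_r=\frac1{r!}\int_0^1s^rp_r(s)\,ds=\frac{r!}{(2r)!\sqrt{2r+1}}\ge(4n)^{-2n}\qquad(r<2n).
\]

Put $\bar r=\sum_{r\in\cR}r\le n^2$. In the determinant $\cJ_a(B+\theta h)$, a monomial with $d_2=d_1-n$ can only arise from monomials with $d_2=d_1-1$ in all $n$ factors. Since $q-2\ge2n$, the coefficient of $a^{n+\bar r}\theta^{\bar r}$ is thus the deterministic number
\begin{equation}\label{coef}
\prod_{r\in\cR}c_r\langle b_r,\psi_r\rangle\ge(4n)^{-2n^2}C^{-n^2}\ge\lambda^{-n^2}.
\end{equation}

\emph{Step 2: choice of $\tau$.}
The function $\Pi(a,\theta)=\EE\,\cJ_a(B+\theta h)$ is a polynomial of degree at most $2qn$ in each variable, and it vanishes at $a=0$. Applying (A2) in each variable and using \eqref{coef}, we get
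\[
\max_{[0,\lambda^{-6}]\times[0,1]}|\Pi|\ge C^{-qn}\lambda^{-6(n+\bar r)}\lambda^{-n^2}\ge2\lambda^{-8n^2}.
\]
Fix $(a,\theta)$ at which the maximum is attained. By (B2), $\|\cJ_a\|_{L^2(\Omega)}\ge\lambda^{-8n^2}$. The Carbery--Wright inequality (B3), with degree $20n^2$, gives
\[
\PP\big(|\cJ_a|<\lambda^{-13n^2}\big)\le Cn^2\lambda^{-1/4}\le1/4 .
\]

\emph{Step 3: the event $\cG$.}
Let $\eta_r$ be the remainder of Lemma \ref{taylor} for $\ell_r$, and put
\[
\cG=\big\{|\cJ_a|\ge\lambda^{-13n^2}\big\}\cap\big\{\max_{r\in\cR}|\eta_r|\le\eps_n\big\}.
\]
The second event fails with probability at most $4n\lambda^{2-2n}$, so $\PP(\cG)\ge1/2$.

On the event in the statement, the vector $(Z_r)$ lies in the cube of side $8\eps_n$ centred at $(\ell_r(g))$. Condition on the coefficients of the polynomial map $\xi\mapsto(Z_r)$. The density of $\xi$ is at most $1$, so (A3) bounds the probability by
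\[
q^n(8\eps_n)^n\lambda^{13n^2}=(160n)^n\lambda^{-6n^2}\le\lambda^{-4n^2}.\qedhere
\]
\end{proof}

\subsection{Repeating the step}
We first check that the dissipation cannot undo this spreading within $n^3$ steps.

\begin{lem}\label{back}
Let two solutions $\M,\M'$ be driven by the same noise increments on $[s_0,s_1]$, where $s_1-s_0\le n^3\lambda^{-12}$. Almost surely, if both stay in $\cA_\lambda$ on this interval and $\|\M(s_1)-\M'(s_1)\|\le2\eps_n$, then $\|\M(s_0)-\M'(s_0)\|\le3\eps_n$.
\end{lem}

\begin{proof}
Put $v=\M-\M'$. Since the $A_j$ are skew-symmetric, the noise cancels in It\^o's formula, and
\[
\tfrac d{dt}\|v\|^2=2\langle v,F(\M)-F(\M')\rangle .
\]
Elements of $\cA_\lambda$ satisfy $|f_x|\le\lambda^2$ and $|f_{xx}|\le\lambda^3$. So $\|F(\M)-F(\M')\|\le C\lambda^4\|v\|_{H^2}$. Splitting the frequencies at $\lambda^2$ gives
\[
\|v\|_{H^2}\le C\lambda^4\|v\|+C\lambda^5e^{-\lambda}\le C\lambda^4\|v\|+\eps_n .
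\]
Hence the derivative of $\log(\|v\|^2+\eps_n^2)$ is bounded in absolute value by $C\lambda^8$. As $n^3\lambda^{-4}\to0$, we get $\|v(s_0)\|^2+\eps_n^2\le2(\|v(s_1)\|^2+\eps_n^2)\le10\eps_n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $\M_1\in\mathbb L^2$. For $s\ge0$, let
\[
\mathcal S_s=\{\zeta\ge s,\ \|\M(s)-\M_1\|\le\eps_n\},\qquad u(s)=\sup_{f\in\cA_\lambda}\PP_f(\mathcal S_s),
\]
where $\PP_f$ refers to the solution starting from $f$. By the Markov property, $u$ is nonincreasing.

Let $\lambda^{-12}\le s\le n^3\lambda^{-12}$ and $f\in\cA_\lambda$, and take $\tau$ and $\cG$ from Proposition \ref{step}. The Markov property at time $\tau$ gives
\[
\PP_f(\mathcal S_s\setminus\cG)\le\tfrac12u(s-\tau)\le\tfrac12u(s-\lambda^{-12}).
\]

To estimate $\PP_f(\mathcal S_s\cap\cG)$, let $\M'$ be a second solution starting from $f$. We drive it by an independent noise on $[0,\tau]$ and by the increments of $\beta$ afterwards, and we mark its events with primes. Given the increments after $\tau$, the events $\mathcal S_s\cap\cG$ and $\mathcal S'_s\cap\cG'$ are independent and equally likely. Jensen's inequality and Lemma \ref{back} give
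\[
\PP_f(\mathcal S_s\cap\cG)^2\le\PP(\mathcal S_s\cap\cG\cap\mathcal S_s'\cap\cG')\le\PP\big(\cG,\ \zeta\ge\tau,\ \|\M(\tau)-\M'(\tau)\|\le3\eps_n\big).
\]
Since $\M'(\tau)$ is independent of $\beta$, Proposition \ref{step} bounds the right side by $\lambda^{-4n^2}$. Thus $u(s)\le\frac12u(s-\lambda^{-12})+\lambda^{-2n^2}$, and by iteration
\[
u(n^3\lambda^{-12})\le2^{-n^3}+2\lambda^{-2n^2}.
\]

Now apply Proposition \ref{analytic} and the Markov property at time $T-n^3\lambda^{-12}$. Whenever $\|\partial_x\M_0\|\le n^2/2$, we obtain
\[
\PP\big(\|\M(T)-\M_1\|\le\eps_n\big)\le e^{-n^3}+2^{-n^3}+2\lambda^{-2n^2}.
\]
If $\nu$ is invariant, we take $T=1$ and integrate this bound over $\M_0$. By Lemma \ref{energy}, the excluded initial states have measure at most $Ce^{-cn^4}$. So in both cases, for large $n$ and uniformly in $\M_1$,
\[
\nu(\BB(\M_1,\eps_n))\le\lambda^{-n^2}=\exp(-10n^2\log n).
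\]
Finally, if $\eps_{n+1}<\eps\le\eps_n=n^{-190n}$, then $\cL(\eps)=(190^2+o(1))n^2\log n$. Since $190^2<40000$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) By Proposition \ref{analytic}, $\nu$ is carried by $\bigcup_{\lambda\in\mathbb N}\cA_\lambda$. Fix $\lambda$. Truncating Fourier series at a frequency proportional to $j$, we can partition $\cA_\lambda$ into at most $\exp(C_\lambda j^2)$ Borel sets of diameter at most $2^{-j}$. Those of measure less than $\exp(-(C_\lambda+1)j^2)$ have total measure at most $e^{-j^2}$. The Borel--Cantelli lemma gives the lower bound, and Theorem \ref{upper} then gives the limit.

(ii) The unit ball of $S_K$ has an $\eps$-net of at most $(3/\eps)^{3K+3}$ points. For $\eps=K^{-C_*K}$, it follows that
\[
\nu\{\operatorname{dist}(f,S_K)\le\eps\}\le(3/\eps)^{3K+3}e^{-\cL(2\eps)/4000}=\exp\Big(\big(3C_*-\tfrac{C_*^2}{4000}+o(1)\big)K^2\log K\Big).
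\]
This is summable in $K$ for $C_*=13000$.

(iii) By Theorem \ref{upper}, for every $p$ there is $C_p$ such that $\nu(E)\le C_p(\operatorname{diam}E)^p$ for all Borel sets $E$. So $\nu$ vanishes on sets of zero $p$-dimensional Hausdorff measure.
\end{proof}

\section{Support theorem with the optimal rate}\label{sec.lower}

In this section $\cK=\cK_\kappa$ and $\M_0=e_1$. If $\M$ solves the system with $\kappa=1$ and parameters $\kappa^2\mu_1,\kappa^2\mu_2$, then $\M(t,\kappa x)$ solves the given system, and its distance to $e_1$ is the same. So we may assume that $\kappa=1$. The equation is then
\[
d\M=F(\M)dt+J_1\M\circ d\beta_1+J_2\M\circ d\beta_2+\cos x\,J_1\M\circ d\beta_3 .
\]
Let $n$ be a large integer. We now set
\[
T'=T/2,\qquad\rho=\tfrac18\log n,\qquad\eps_n=e^{-\rho n}.
\]

\subsection{A favourable event}
Put $\phi=\beta_1+\beta_3\cos x$, and write the frame started at $0$ as $R=e^{\phi J_1}S$. Then
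\begin{equation}\label{S}
dS=\Xi S\,d\beta_2+\tfrac12\Xi^2S\,dt,\qquad S(0)=I,\qquad\Xi=e^{-\phi J_1}J_2e^{\phi J_1}.
\end{equation}
Let $U(t,s)=S(t)S(s)^\top$.

\begin{lem}\label{good}
There is an event $\cG_n$ with $\PP(\cG_n)\ge e^{-Cn^2}$ on which the following holds. We have $\sup_{[0,T']}|\beta_3|\le1/n$, and for all $0\le s\le t\le T'$ there is a constant rotation $U_0(t,s)$ such that
\[
\tn{U(t,s)-U_0(t,s)}_\rho\le Cn^{-3/4}(t-s)^{1/3},\qquad\tn{U(t,s)-I}_\rho\le C(t-s)^{1/3}.
\]
\end{lem}

\begin{proof}
The event $\{\sup_{[0,T']}|\beta_3|\le1/n\}$ has probability at least $e^{-Cn^2}$. Condition on paths $\beta_1,\beta_3$ in this event. Then $\beta_2$ is still a Brownian motion, and $|\beta_3\cos x|_{2\rho}\le n^{-3/4}$.

Define $\Xi_0$ and $S_0$ by \eqref{S} with $\beta_1$ in place of $\phi$. The rotations $S_0(t)$ do not depend on $x$, and $|\Xi-\Xi_0|_{2\rho}\le Cn^{-3/4}$. By It\^o's formula, $V=S_0^\top S$ satisfies $dV=K_1V\,d\beta_2+K_0V\,dt$, where
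\[
K_1=S_0^\top(\Xi-\Xi_0)S_0,\qquad K_0=\tfrac12S_0^\top\big((\Xi-\Xi_0)\Xi-\Xi_0(\Xi-\Xi_0)\big)S_0 .
\]
Thus $|K_0|_{2\rho}+|K_1|_{2\rho}\le Cn^{-3/4}$. By \eqref{norms} and the Burkholder--Davis--Gundy and Gronwall inequalities, the conditional moments satisfy
\[
\EE\|V(t)-V(s)\|_{\mathcal H_\rho}^8\le Cn^{-6}(t-s)^4,\qquad\EE|S_0(t)-S_0(s)|^8\le C(t-s)^4 .
\]
By Kolmogorov's criterion (B4), with conditional probability at least $1/2$ we have, for all $s\le t\le T'$,
\[
\tn{V(t)-V(s)}_\rho\le Cn^{-3/4}(t-s)^{1/3},\qquad|S_0(t)-S_0(s)|\le C(t-s)^{1/3}.
\]
Take $U_0(t,s)=S_0(t)S_0(s)^\top$. Both estimates follow, because
\[
U(t,s)-U_0(t,s)=S_0(t)\big(V(t)-V(s)\big)V(s)^\top S_0(s)^\top.\qedhere
\]
\end{proof}

\subsection{Reversing the noise}
Let $\sigma=(\sigma_0,\dots,\sigma_{2n})$ belong to the unit sphere $\mathbb S^{2n}$. Put $t_i=T'\sum_{j<i}\sigma_j^2$, and let $\chi_\sigma=\operatorname{sign}\sigma_i$ on $[t_i,t_{i+1})$. For each fixed $\sigma$, the process
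\[
\beta^\sigma=\Big(\beta_1,\ \int_0^\cdot\chi_\sigma\,d\beta_2,\ \beta_3\Big)
\]
is a Brownian motion on $[0,T']$. Let $\M^\sigma$ be the solution starting from $e_1$ and driven by $\beta^\sigma$, and let $R^\sigma=e^{\phi J_1}S^\sigma$ be its frame.

The rotation $P=\operatorname{diag}(1,-1,-1)$ fixes $e_1$, commutes with $F$ and $J_1$, and anticommutes with $J_2$. By uniqueness, almost surely,
\begin{equation}\label{odd}
\M^{-\sigma}=P\M^\sigma .
\end{equation}
Since $P\Xi P=-\Xi$, we also have, almost surely, for $t\in[t_i,t_{i+1}]$,
\begin{equation}\label{prod}
S^\sigma(t)=\begin{cases}U(t,t_i)\,S^\sigma(t_i),&\sigma_i>0,\\ PU(t,t_i)P\,S^\sigma(t_i),&\sigma_i<0.\end{cases}
\end{equation}

Fix an $\eps_n^4$-net $\Sigma_0$ of $\mathbb S^{2n}$ with
\[
|\Sigma_0|\le(3\eps_n^{-4})^{2n+1}\le e^{9\rho n^2},
\]
and a countable dense set $\Sigma=-\Sigma\subset\mathbb S^{2n}$ that contains $\Sigma_0$. After discarding a null set, \eqref{odd}, \eqref{prod} and Lemma \ref{path} hold for all $\sigma\in\Sigma$ at once.

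\begin{lem}\label{unif}
There is $C_1$ such that, with $\delta_n=C_1n^{-1/12}$, the following hold on $\cG_n$ for all $\sigma,\sigma'\in\Sigma$. The frame $R^\sigma$ is $(\rho,\delta_n)$-flat on $[0,T']$, and
\[
X_\rho(\M^\sigma(T'))\le C\delta_n,\qquad\|\M^\sigma(T')-\M^{\sigma'}(T')\|\le Cn|\sigma-\sigma'|^{1/3}.
\]
\end{lem}

\begin{proof}
Consider at most $4n+2$ non-overlapping intervals $[s,t]\subset[0,T']$. By H\"older's inequality, $\sum(t-s)^{1/3}\le Cn^{2/3}$. Form a product with one factor $U(t,s)$ or $PU(t,s)P$ for each interval. By Lemma \ref{good}, its $\tn\cdot_\rho$-distance from a constant rotation is at most
\[
\exp(Cn^{-3/4}n^{2/3})-1\le Cn^{-1/12}.
\]
In particular, all such products have norm at most $2$. Moreover, $\tn{e^{\phi J_1}-e^{\beta_1J_1}}_\rho\le Cn^{-3/4}$. Flatness now follows from \eqref{prod}, and the bound on $X_\rho$ follows from Lemma \ref{path}(b).

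For the last estimate, let $t_i'$ be the partition points of $\sigma'$. Then $|t_i-t_i'|\le2T'|\sigma-\sigma'|$. Suppose that $\chi_\sigma\ne\chi_{\sigma'}$ on a nonempty interval $[t_i,t_{i+1})\cap[t'_j,t'_{j+1})$. If $i\ne j$, this interval lies between $t_p$ and $t_p'$, where $p=\max(i,j)$. If $i=j$, then $\sigma_i\sigma_i'<0$, so its length is at most $T'|\sigma-\sigma'|^2$. In both cases the length is at most $C|\sigma-\sigma'|$.

Write $S^\sigma(t)$ and $S^{\sigma'}(t)$ as products over the common refinement of the two partitions. The factors differ only on these short intervals, and there they are within $C|\sigma-\sigma'|^{1/3}$ of $I$. Replacing the factors one at a time, we get
\[
\tn{R^\sigma(t)-R^{\sigma'}(t)}_0\le Cn|\sigma-\sigma'|^{1/3}.
\]
It remains to apply Lemma \ref{path}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The upper bound is a case of Theorem \ref{upper}. For the lower bound, define
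\[
\Omega_\pm=\big\{R\text{ is $(0,\delta_n)$-flat on }[0,T'],\ \|\M(T')\mp e_1\|\le\eps_n\big\}.
\]
Let $\Omega^\sigma_\pm$ be the same events for the noise $\beta^\sigma$. They have the same probabilities as $\Omega_\pm$.

\emph{Step 1: reaching $e_1$ or $-e_1$.}
Fix an outcome in $\cG_n$. By Lemma \ref{unif}, the map $\sigma\mapsto\M^\sigma(T')$ extends to a map $\Psi:\mathbb S^{2n}\to\mathbb L^2$ with the same H\"older bound. Its values are unit vector fields with $X_\rho\le C\delta_n$, and $\Psi(-\sigma)=P\Psi(\sigma)$ by \eqref{odd}. Hence
\[
\sigma\longmapsto\big(\langle\Psi(\sigma),\cos(kx)e_i\rangle\big)_{0\le k<n,\ i=2,3}
\]
is a continuous odd map from $\mathbb S^{2n}$ to $\mathbb R^{2n}$. By the Borsuk--Ulam theorem, it vanishes at some $\sigma^*$.

The second and third components of $g=\Psi(\sigma^*)$ contain only frequencies $|k|\ge n$. So they are bounded pointwise by $2e^{-\rho n}X_\rho(g)\le C\delta_n\eps_n$. Since $g$ is continuous and $|g|=1$, it is within $\eps_n/2$ of $e_1$ or of $-e_1$. Choose $\sigma\in\Sigma_0$ with $|\sigma-\sigma^*|\le\eps_n^4$. Then
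\[
\|\M^\sigma(T')-g\|\le Cn\eps_n^{4/3}\le\eps_n/2 .
\]
We have shown that $\cG_n\subset\bigcup_{\sigma\in\Sigma_0}(\Omega_+^\sigma\cup\Omega_-^\sigma)$. Therefore
\[
e^{-Cn^2}\le e^{9\rho n^2}\big(\PP(\Omega_+)+\PP(\Omega_-)\big).
\]
Since $\rho\to\infty$, for each large $n$ there is a sign $\iota$ with $\PP(\Omega_\iota)\ge e^{-10\rho n^2}$.

\emph{Step 2: correcting the sign.}
Let $\tilde\M$ be the solution on $[T',T]$ driven by $\beta$, with $\tilde\M(T')=\iota e_1$, and let $\tilde R$ be the frame started at $T'$. The event
\[
\Omega'=\big\{\tilde R\text{ is $(0,\delta_n)$-flat on }[T',T],\ \|\tilde\M(T)-e_1\|\le\eps_n\big\}
\]
is independent of $\Omega_\iota$. We claim that it has the same probability. This is clear if $\iota=+$. If $\iota=-$, let $P'=\operatorname{diag}(-1,1,-1)$. Then $P'\tilde\M$ starts from $e_1$, is driven by $(-\beta_1,\beta_2,-\beta_3)$, and has frame $P'\tilde RP'$. So $\Omega'$ is the event $\Omega_-$ for this solution, which proves the claim.

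On $\Omega_\iota$, Lemma \ref{path}(b) gives $\|\M_x(T')\|\le C\delta_n\le\delta_0$. So on $\Omega_\iota\cap\Omega'$ we may apply Lemma \ref{path}(c) to $\M$ and $\tilde\M$ on $[T',T]$, where they have the same frame. It gives $\|\M(T)-e_1\|\le C\eps_n$. Consequently,
\[
\PP\big(\|\M(T)-e_1\|\le C\eps_n\big)\ge e^{-20\rho n^2}.
\]
If $C\eps_n\le\eps<C\eps_{n-1}$, then $\cL(\eps)=(\frac18+o(1))\rho n^2$. So the right side is at least $\exp(-200\,\cL(\eps))$ for small $\eps$.
\end{proof}

\appendix

\section{Inequalities for polynomials}\label{appA}
In (A1) and (A2), $Q$ is a real polynomial of degree at most $d\ge1$ in one variable; see \cite{BE}.
\begin{enumerate}
\item[(A1)] (Remez) If $E\subset[-1,1]$ has positive measure, then $\sup_{[-1,1]}|Q|\le(8/|E|)^d\sup_E|Q|$.
\item[(A2)] Every coefficient of $Q$ is bounded in absolute value by $C^d\sup_{[0,1]}|Q|$, where $C$ is absolute.
\item[(A3)] Let $Z:\mathbb R^n\to\mathbb R^n$ have polynomial components of degree at most $q$. For every Borel set $E$ and every $\Delta>0$,
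\[
\big|\{\xi:\ Z(\xi)\in E,\ |\det DZ(\xi)|\ge\Delta\}\big|\le q^n|E|/\Delta .
\]
This follows from the area formula, since by B\'ezout's theorem every point has at most $q^n$ nondegenerate preimages.
\end{enumerate}

\section{Stochastic preliminaries}\label{appB}
A \emph{Wiener polynomial} of degree at most $d$ is an element of the sum of the Wiener chaoses of orders $0,\dots,d$.
\begin{enumerate}
\item[(B1)] (\cite{CM}) Let $Y$ be a Hilbert space valued It\^o integral whose quadratic variation is at most a constant $v$. Then $\PP(\sup_t\|Y(t)\|\ge r)\le3e^{-r^2/(4v)}$.
\item[(B2)] Let $\Phi(B)$ be a square integrable functional of a Brownian motion on $[0,1]$, and let $H$ be deterministic with $H(0)=0$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
|\EE\,\Phi(B+H)|\le\exp\Big(\tfrac12\int_0^1|\dot H|^2ds\Big)\|\Phi(B)\|_{L^2(\Omega)}.
\]
\item[(B3)] (\cite[Theorem 8]{CW}) Every nonzero Wiener polynomial $\Phi$ of degree at most $d$ satisfies
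\[
\PP\big(|\Phi|<t\|\Phi\|_{L^2(\Omega)}\big)\le Cd\,t^{1/d},\qquad t>0,
\]
where $C$ is absolute. The result in \cite{CW} concerns finitely many Gaussian variables and is independent of their number, so it extends by approximation in $L^2(\Omega)$.
\item[(B4)] (Kolmogorov) Let $V$ be a continuous Banach space valued process on $[0,T]$ with $\EE\|V(t)-V(s)\|^8\le K^8|t-s|^4$. Then its $\frac13$-H\"older seminorm has expectation at most $C_TK$.
\end{enumerate}

\end{document}
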